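# Random Scheduling for Logical Retraction in Constraint Handling Rules: Tight Bounds for Minimum and Sum under Adaptive Batch Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frühwirth's justifications turn a Constraint Handling Rules (CHR) program into a dynamic algorithm. The semantics leaves open which applicable rule instance fires next, yet this choice determines how much work later retractions undo. We ask what it costs to choose uniformly at random. We count rule applications, with at most $n$ inputs present at a time.

We consider ground programs with $r$ rules, each of which turns two constraints into one. Suppose that among any $w+1$ constraints in the store, two can react. Then an insertion or retraction has expected amortized cost $O(rw\log^2 n)$, even if updates are chosen adaptively and arrive at any time. For the one-rule programs for minimum and sum this gives $O(\log^2 n)$, whereas a bad schedule costs $\Omega(n)$.

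For both programs the bound is tight against an adaptive adversary that updates in batches. The lower bound also covers every fixed knockout bracket with random seeding. A scheduler that consults the recorded history achieves $O(\log n)$.

## 1 Introduction

In CHR with justifications [Frü17], every constraint records the inputs it depends on, and removed constraints are remembered. Retracting an input undoes the rule applications that depended on it, after which the program resumes. The overhead of this mechanism is proportional to the length of the derivation [Frü20]. That length is not determined by the program and the updates. It also depends on the *scheduler*, which selects among the applicable rule instances.

**Minimum and Sum Example.** The first rule below is the running example of [Frü17]. The second is its counterpart for addition. We treat them as two separate programs.

```
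min(X) \ min(Y) <=> X =< Y | true.
sum(X),  sum(Y) <=> Z is X+Y | sum(Z).
```

Without retraction, every complete run of either program on $n$ inputs takes $n-1$ steps. With retraction, schedules differ widely. Suppose the current minimum always removes all other candidates itself. Retracting it revives all of them, so retracting the inputs in increasing order takes $\Theta(n^2)$ steps. Similarly, suppose the summands are added one by one to a running total, even in random order. Then each replacement of the first summand takes $n-1$ steps.

An obvious remedy is to fire a uniformly random rule instance. This needs no knowledge of the data or of the history. We show that it works, and that in the model below it loses exactly one logarithmic factor against balanced trees.

**Contributions and Overview of the Paper.** Section 2 fixes the model.

- Section 3 describes the history of a *contracting* program, whose rules turn two ground constraints into one, as a binary forest.
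- Section 4 proves the expected amortized bound $O(rw\log^2 n)$ for contracting programs with $r$ rules and width $w$. A scheduler that uses the forest achieves $O(w\log n)$.
- Section 5 proves an $\Omega(\log^2 n)$ lower bound for minimum and sum. It applies to a class of *blind* schedulers, among which the uniform one is therefore asymptotically optimal. The adversary is adaptive and updates in batches. We do not prove this bound for single updates that are each followed by a complete run.

Sections 6 and 7 discuss earlier work and open cases.

## 2 Preliminaries

All constraints are ground, and logarithms are to base 2.

### 2.1 CHR with Justifications

We use the translation of [Frü17]. A constraint $G^F$ carries a set $F$ of justifications. Let a rule fire on heads whose justifications have union $F$. The kept heads stay unchanged, each removed head $G^{F'}$ becomes $\mathit{rem}(G^{F'})^F$, and the body constraints receive $F$. A justification $f$ is retracted by the rules

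$$\mathit{kill}(f)\ \backslash\ G^F \Leftrightarrow f\in F \mid \mathit{true},\qquad \mathit{kill}(f)\ \backslash\ \mathit{rem}(G^{F'})^F \Leftrightarrow f\in F \mid G^{F'},$$

where $G$ ranges over program constraints. We call a program constraint *live* if it is in the store and not inside a $\mathit{rem}$ constraint.

### 2.2 Updates, Schedulers and Cost

A computation starts in the empty state. An *update* is an insertion or a retraction. An *insertion* adds a constraint with a single fresh justification. This constraint is an *input* until it is retracted. A *retraction* applies the two rules above exhaustively to the justification of an input.

An *adversary* may perform any number of updates between two applications of program rules. It sees the whole past, but not future random choices.

**Definition 1 (Uniform Scheduler).** A *rule instance* is a program rule together with distinct live constraints that match its heads and satisfy its guard. The *uniform scheduler* fires a uniformly random rule instance at every step.

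We write $m$ for the number of updates, $T$ for the number of applications of program rules, and $n\ge2$ for a bound on the number of simultaneous inputs. The cost is $T$; we do not charge for finding instances. For the contracting programs defined next, the two retraction rules fire at most $3T+m$ times. Indeed, an application creates at most two $\mathit{rem}$ constraints and one program constraint, and these rules consume each at most once.

## 3 Histories of Contracting Programs

**Definition 2 (Contracting Program, Width).** A program is *contracting* if each of its rules has one of the forms

$$H_1\ \backslash\ H_2\Leftrightarrow C\mid \mathit{true},\qquad H_1\wedge H_2\Leftrightarrow C\mid B,$$

where $H_1,H_2,B$ are atomic user-defined constraints. The *survivor* of an application is $H_1$ in the first case and $B$ in the second. The *width* is at most $w$ if any $w+1$ simultaneously live constraints include the two heads of a rule instance.

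Minimum and sum are contracting and have width 1.

**Definition 3 (History Forest).** An application *stands* as long as no justification of its heads has been retracted. The *history forest* has the inputs as leaves and the standing applications as inner nodes. A leaf *holds* its input, and an application holds its survivor. An application has one child for each head, namely the latest earlier node that holds this head. Equal constraints of different origin are kept distinct.

**Lemma 1 (Effect of a Step).** The history forest consists of binary trees whose roots hold exactly the live constraints. An insertion adds a one-leaf tree. An application joins two trees under a new root. The retraction of an input $x$ creates no node, and every node outside the path from $x$ to its root keeps its subtree.

**Proof.** We use induction on the computation. Insertions and applications are immediate.

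The justifications of a constraint belong to leaves in the subtree of any node that holds it. Hence only nodes on the path of $x$ involve its justification $f$. Walk up this path. The nodes hold constraints carrying $f$ until the path ends, or until we reach an application $v$ that removes the carrier of $f$ and keeps its other head. Above $v$, the justification $f$ does not occur.

The retraction deletes exactly the nodes visited, including $v$ if it exists. It revives the heads they removed and kills all carriers of $f$. For each deleted application other than $v$, the child off the path becomes a root, and its constraint is live again. The child of $v$ off the path takes the place of $v$. Its constraint was kept by $v$ and is unaffected. ∎

The *size* of a node is the number of leaves in its subtree. The *class* of a live constraint is $\lfloor\log s\rfloor$, where $s$ is the size of the root that holds it. There are at most

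$$L=\lfloor\log n\rfloor+1$$

classes. An instance or application is *fair* if its two heads have the same class at that moment.

**Lemma 2 (Few Fair Applications).** Under every scheduler, at most $2mL$ applications are fair.

**Proof.** Give an inner node with children of sizes $a\ge b$ the weight $\log\frac{a+b}{a}\in(0,1]$, and let $\Phi$ be the total weight. Along a path from a leaf to its root, the size grows at this node by a factor of at least $\frac{a+b}{a}$. So the weights on the path sum to at most $\log n$. By Lemma 1, a retraction decreases $\Phi$ by at most $\log n$.

Insertions do not change $\Phi$, and applications increase it. A fair application has $a<2b$, so it adds more than $\log\frac32>\frac12$. At the end, $\Phi$ is at most the number of inner nodes, and hence at most the number of insertions. The total increase is therefore at most $mL$. ∎

## 4 Upper Bound for Random Scheduling

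**Theorem 1 (Cost of Logical Retraction).** Consider a contracting program with $r$ rules, and any adversary under which the width is at most $w$ and there are at most $n$ inputs at a time.

1. The uniform scheduler satisfies $\mathbb E[T]\le 10\,rwL^2\,\mathbb E[m]$.
2. A scheduler that fires a fair instance whenever one exists satisfies $T\le(w+2)Lm$.

**Proof.** Let $K$ be the current number of live constraints. Every application decreases $K$ by one.

(1) Call an application *large* if $K\ge2wL$ just before it. Each update is followed by at most $2wL$ applications that are not large before the next update.

Join two live constraints by an edge if they are the heads of an instance. This graph has no independent set of size $w+1$. By Turán's theorem, any $k$ of its vertices span at least $k^2/(2w)-k/2$ edges. We apply this to each class and sum. By the Cauchy–Schwarz inequality, for $K\ge2wL$ the number of fair instances is at least

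$$\frac{K^2}{2wL}-\frac K2\ \ge\ \frac{K^2}{4wL}.$$

There are at most $rK^2$ instances in all. So, given the past, a large application is fair with probability at least $1/(4rwL)$. Summing over all steps and using Lemma 2, the expected number of large applications is at most $8rwL^2\,\mathbb E[m]$. The others number at most $2wLm$.

(2) If there is no fair instance, every class has at most $w$ live constraints, so $K\le wL$. There are thus at most $wLm$ unfair applications, and Lemma 2 bounds the fair ones. ∎

### 4.1 Examples

**Dynamic Minimum and Sum.** Here $r=w=1$, so the amortized bounds are $O(\log^2 n)$ and $O(\log n)$. For sum, no scheduler improves on the second bound. A final state with $n$ inputs has a single tree, and replacing a deepest leaf forces at least $\log n$ applications.

**Dynamic Pareto Set.** The rule

```
pt(X,Y) \ pt(U,V) <=> X =< U, Y =< V | true.
```

keeps the undominated points. If the inputs never contain more than $w$ pairwise incomparable points, its expected amortized cost under the uniform scheduler is $O(w\log^2 n)$.

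**Dynamic Shortest Path.** The program in [Frü17] creates constraints `p(X,Y,D)` by propagation rules. It filters them by a rule `pp`, which is the minimum rule for each pair `X,Y`.

Fix such a pair. The rest of the computation then acts as an adversary for the minimum rule. It inserts candidates that depend on earlier random choices. The retraction of an edge kills a batch of candidates and undoes exactly the `pp` applications that had one of them as a head. This is why we allow adaptive batch updates.

Under the uniform scheduler for the whole program, a `pp` step for this pair is uniform among the `pp` instances for this pair. Suppose each pair has at most $n$ candidates at a time, live or remembered. Each candidate accounts for at most two updates. By Theorem 1, the expected number of `pp` applications is at most $20L^2$ times the expected number of candidates created. We make no claim about the latter number.

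## 5 Lower Bound for Blind Scheduling

We now consider sum, and minimum on distinct numbers. In both programs any two live constraints can react. Updates will come in batches, each followed by a run to a final state.

**Definition 4 (Blind Scheduler).** A *blind* scheduler begins a run by placing the $N$ live constraints in an array in uniformly random order. For $k=N,\dots,2$, it then draws positions $i<j\le k$, independently of everything else, from a distribution that depends only on $N$ and $k$. It fires the rule on these two entries and stores the survivor at position $i$. If $j<k$, it moves entry $k$ to position $j$.

The uniform scheduler is blind. Deterministic choices of positions realize every fixed knockout bracket with random seeding. Examples are balanced rounds and the two passes of a pairing heap, applied to a shuffled list.

The adversary will give each input a deadline at which it is retracted. It will keep the distribution of remaining lifetimes among the live constraints fixed. We construct a distribution for which revived constraints supply all but an $O(1/\log^2 n)$ fraction of each run, so that few insertions are needed.

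### 5.1 Random Tournaments

Fix a blind scheduler and integers $A=2^h\ge2$ and $N\ge2$. Let $\Delta$ be the set of probability vectors $q$ with $q_1\ge\dots\ge q_A$. Put $Q_a=q_1+\dots+q_a$ and $Q_0=0$. Note that $q_1\ge1/A$.

**Definition 5 (Random Tournament).** Fill the array with $N$ independent *offsets* in $\{1,\dots,A\}$, drawn from $q\in\Delta$. Run the scheduler, letting the smaller offset survive each step. A step is a *match of type* $(g,b)$ if its two offsets are $g\le b$. Let $X(g,b)$ count these matches, let $Y(a)$ count the initial entries with offset $a$, and put $\varphi(g,b)=\mathbb E[X(g,b)]/N$.

**Lemma 3 (Match Statistics).** For $q\in\Delta$:

1. $\varphi(g,b)$ is continuous in $q$, and it is non-increasing in $b$ for $b>g$.
2. $\varphi(g,b)\le q_gq_b/Q_g$ for all $g\le b$.
3. $X(g,b)$ and $Y(a)$ have variance $O(NA^2)$, with an absolute constant.

**Proof.** The chosen positions determine a binary tree on the initial entries. For (1) and (2) we condition on this tree.

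(1) The minimum of $\sigma$ independent offsets equals $b$ with probability

$$\mu_\sigma(b)=\int_{Q_{b-1}}^{Q_b}\sigma(1-u)^{\sigma-1}\,du.$$

This is continuous in $q$. It is non-increasing in $b$, because the integrand and the interval lengths are non-increasing. For $g<b$, a match between subtrees of sizes $\sigma$ and $\tau$ has type $(g,b)$ with probability $\mu_\sigma(g)\mu_\tau(b)+\mu_\tau(g)\mu_\sigma(b)$. Now sum over the matches. Continuity for $g=b$ follows in the same way.

(2) Generate the offsets from independent uniform values in $(0,1)$, where a value in $(Q_{a-1},Q_a]$ gives offset $a$. Let the smaller value win each match. This does not change the types.

Fix a leaf $x$, condition on its value $u\in(Q_{b-1},Q_b]$, and put $\theta=\min(u,Q_g)$. List the other leaves subtree by subtree, in the order in which these subtrees join the path from $x$ to the root. Suppose $x$ loses to an entry with offset $g$. Then the earlier subtrees contain only values above $u$, and the winning subtree has its minimum in $(Q_{g-1},\theta]$. Hence the list contains a value at most $\theta$, and the first such value exceeds $Q_{g-1}$. This has probability at most

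$$1-Q_{g-1}/\theta\ \le\ q_g/Q_g.$$

Each of the $N$ leaves has offset $b$ with probability $q_b$, which gives the claim.

(3) The variable $Y(a)$ is binomial. For $X=X(g,b)$ we use the Efron–Stein inequality [Ste86]. It states that a function of independent variables satisfies $\operatorname{Var}X\le\frac12\sum_i\mathbb E[(X-X^{(i)})^2]$, where $X^{(i)}$ is obtained by resampling variable $i$. Our variables are the $N$ offsets and the $N-1$ pairs of positions. It suffices to bound each term by $O(A^2)$.

Condition on the positions in both runs. If an offset was resampled, mark its entry. If a pair $(i,j)$ was replaced by $(i',j')$, mark the entries at these at most four positions just after that step. Marks follow moves and pass to survivors. Unmarked entries represent the same subtree in both runs, so later matches can differ in type only if they involve a mark. At most three matches join two marked entries.

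Follow one mark. Its unmarked opponents represent disjoint nonempty sets of leaves. They therefore have offset 1 independently, each with probability at least $1/A$. After the first such opponent, the marked entry has offset 1 in both runs. From then on its matches with unmarked entries have the same type in both runs.

Thus $|X-X^{(i)}|$ is at most 4 plus a sum of four variables, each stochastically dominated by a geometric variable of mean $A$. Its second moment is $O(A^2)$. ∎

### 5.2 An Equilibrium with Small Loss

An offset will be the number of rounds left until a deadline. A match of type $(g,b)$ is undone $g$ rounds later. If $g<b$, this returns a constraint whose offset is then $b-g$. The expected fraction of entries not returned in this way is

$$\lambda=1-\sum_{g<b}\varphi(g,b).$$

**Lemma 4 (Equilibrium).** There is a $q\in\Delta$ such that

$$q_a=\sum_{g=1}^{A-a}\varphi(g,a+g)+\frac{\lambda}{A}\qquad(1\le a\le A),\tag{E}$$

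and

$$\frac1A\ \le\ \lambda\ \le\ \frac{3456}{h^2}+\frac2N.$$

**Proof.** Matches with $g<b$ eliminate distinct entries of offset at least 2. So $\lambda\ge q_1\ge1/A$ for every $q\in\Delta$. The right-hand sides of (E) are nonnegative and sum to 1. By Lemma 3(1), they are continuous in $q$ and non-increasing in $a$. They therefore define a continuous map of the compact convex set $\Delta$ to itself. Brouwer's theorem gives a solution $q$ of (E).

It remains to bound $\lambda$ from above. Let $1\le s\le A/2$. Summing (E) over $a\ge s$ gives

$$\sum_{a\ge s}q_a\ \ge\ \sum_{b-g\ge s}\varphi(g,b)+\frac\lambda2.$$

All entries but one are eliminated, so we also have

$$\sum_{a\ge s}q_a\ \le\ \sum_{b\ge s}\ \sum_{g\le b}\varphi(g,b)+\frac1N.$$

Hence $\lambda/2\le S+1/N$, where $S$ is the sum of $\varphi(g,b)$ over all types with $b-g<s\le b$. We will choose $s$ to make $S$ small.

For fixed $g$, at most $\min(g,s)$ values of $b$ occur in $S$, and each is at least $\max(g,s)$. Put $y_g=q_g/\sqrt{Q_g}$, which is non-increasing in $g$. Since $q$ is non-increasing, $Q_s/Q_g\le s/g$ for $g\le s$. Lemma 3(2) now yields

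$$S\ \le\ q_s\sum_{g\le s}\frac{g\,q_g}{Q_g}+s\sum_{g>s}\frac{q_g^2}{Q_g}\ \le\ \sqrt s\,y_s\sum_{g\le s}\sqrt g\,y_g+s\sum_{g>s}y_g^2.\tag{$*$}$$

From $y_g\le2(\sqrt{Q_g}-\sqrt{Q_{g-1}})$ we get $\sum_g y_g\le2$. For $0\le i,j\le h$ define

$$z_i=2^iy_{2^i},\qquad Z_j=\sum_{i=0}^h2^{-|i-j|/2}z_i.$$

By monotonicity, $\sum_iz_i\le2\sum_gy_g\le4$. Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, we have $\sum_jZ_j\le24$. So some $j\in\{0,\dots,h-1\}$ has $Z_j\le24/h$.

Take $s=2^j$ and split the sums in $(*)$ into blocks $2^i\le g<2^{i+1}$. This gives

$$S\ \le\ \sqrt2\,z_j\sum_{i\le j}2^{(i-j)/2}z_i+\sum_{i\ge j}2^{j-i}z_i^2\ \le\ 3Z_j^2\ \le\ \frac{1728}{h^2}.$$

The bound on $\lambda$ follows. ∎

### 5.3 The Adversary

**Theorem 2 (Lower Bound for Blind Schedulers).** There are constants $c>0$ and $n_0$ with the following property. For minimum and for sum, for every blind scheduler and every $n\ge n_0$, some adaptive adversary with at most $n$ inputs at a time forces

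$$\mathbb E[T]\ \ge\ c\,\log^2n\cdot\mathbb E[m],\qquad 0<\mathbb E[m]<\infty.$$

It updates in batches and never interrupts a run. For minimum, it uses distinct numbers and always retracts the smallest input. It ends in the empty state, so it can be repeated indefinitely.

**Proof.** Put $h=\lfloor(\log n)/16\rfloor$, $A=2^h$ and $N=A^{15}$. Take $q$ and $\lambda$ from Lemma 4.

Every input receives an integer *deadline*. The deadline of a derived constraint is the earliest deadline among its justifications. For minimum, the $k$-th inserted input gets the number $d+1/(k+1)$, where $d$ is its deadline. For sum, the values are arbitrary. In both programs, the survivor of an application has the earlier deadline of the two heads.

The adversary plays rounds $t=1,\dots,A^2$:

1. Retract all inputs with deadline $t$, in increasing order.
2. Draw $(Y_t(1),\dots,Y_t(A))$ from the multinomial distribution with parameters $N$ and $q$. For each $a$, insert new inputs until exactly $Y_t(a)$ live constraints have deadline $t+a$.
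3. Let the scheduler run to a final state. This takes $N-1$ applications.

It gives up if some count in step 2 already exceeds its target, or if the total number of insertions would exceed $3\lambda NA^2$. After the last round, or on giving up, it retracts all inputs in increasing order.

Thus $m\le6\lambda NA^2$ always. At most $N$ inputs are inserted per round, and each stays for at most $A$ rounds. So there are at most $NA\le n$ inputs at a time.

*Independence of the rounds.* In round $t$, give a constraint with deadline $t+a$ the offset $a$. Multinomial counts followed by a uniform shuffle produce $N$ independent offsets with law $q$, whatever the past. We may therefore sample $A^2$ independent random tournaments in advance, with statistics $X_t$ and $Y_t$, and let round $t$ follow tournament $t$ until the adversary gives up.

Call the sample *good* if every $X_t(g,b)$ and every $Y_t(a)$ lies within $N/A^4$ of its mean. There are at most $2A^4$ such quantities. By Lemma 3(3) and Chebyshev's inequality, each deviates further with probability $O(A^{10}/N)$. Hence the sample is good with probability $1-O(1/A)$. We show that the adversary then completes all rounds.

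*Revived constraints.* An application of type $(g,b)$ from round $t'$ stands until step 1 of round $t'+g$. If $g=b$, both heads are killed in that step. If $g<b$, the head with the earlier deadline is killed. The other head, which the application removed in either program, becomes live with deadline $t'+b$. After step 1 of round $t$, the number of live constraints with deadline $t+a$ is therefore

$$V_t(a)=\sum_{g=1}^{\min(A-a,\ t-1)}X_{t-g}(g,a+g)+\varepsilon_t(a).$$

Here $\varepsilon_t(a)\in\{0,1\}$ accounts for the last survivor of the previous round.

*No target is exceeded.* For a good sample, (E) and $\lambda\ge1/A$ give

$$V_t(a)\ \le\ Nq_a-\frac N{A^2}+\frac N{A^3}+1\ \le\ Nq_a-\frac N{A^4}\ \le\ Y_t(a).$$

*Few insertions are needed.* For $t>A$, every type with $g<b$ occurs once in $\sum_aV_t(a)$. For a good sample,

$$\sum_aV_t(a)\ \ge\ N(1-\lambda)-\frac N{A^2}\ \ge\ N(1-2\lambda).$$

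Such a round needs at most $2\lambda N$ insertions. The total is at most $AN+2\lambda NA^2\le3\lambda NA^2$.

So a good sample gives $T=(N-1)A^2$. For large $n$ we obtain

$$\mathbb E[T]\ \ge\ \frac{NA^2}{2}\ \ge\ \frac{\mathbb E[m]}{12\lambda}.$$

By Lemma 4, $\lambda=O(1/\log^2n)$. ∎

**Corollary 1 (Tight Bound).** Against adaptive adversaries that may update in batches, minimum and sum have worst-case expected amortized cost $\Theta(\log^2n)$ under the uniform scheduler. No blind scheduler is asymptotically better.

**Proof.** Combine Theorem 1(1) for $r=w=1$ with Theorem 2. ∎

## 6 Related Work

Justifications in CHR go back to Adaptive CHR [WGG00]. The retraction rules and the programs for minimum and shortest paths are due to Frühwirth [Frü17]. His companion paper [Frü17b] and journal version [Frü20] analyze and reduce the overhead of justifications and retraction. The journal version bounds it in terms of the derivation length. We bound that length itself over a sequence of updates. Random choice among rule instances was proposed in Probabilistic CHR [FDW02]. Repeatedly merging a uniformly random pair is the jump chain of Kingman's coalescent [Kin82].

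With justifications, the minimum rule is a heap: a removed candidate is a child of the candidate that removed it, and the scheduler is the linking strategy. Fredman, Sedgewick, Sleator and Tarjan [FSST86] prove an amortized $O(\log n)$ bound for two-pass pairing, and a $\Theta(\sqrt n)$ bound for arbitrary pairing and linking. Sinnamon and Tarjan [ST23] obtain $O(\log n)$ for multipass pairing. These logarithmic strategies keep siblings in order, which a blind scheduler does not. Li and Peebles [LP14] randomize the cuts in Fibonacci heaps, but still link by rank. The sum rule rebuilds a leaf-to-root path, as the tournament heaps of [MPWZ19] do. We know of no earlier amortized analysis of uniformly random linking.

Our upper bound combines familiar ideas. Fair links come from binomial queues and their relatives, and we take the term from [HST09]. Logarithms of subtree sizes are telescoped along a path as in [ST85]. The closest argument is that of Dorfman, Kaplan, Kozma and Zwick [DKKZ17] for the forward pairing heap. They group nodes into categories by rank difference and charge other links to a set of good links, mainly those within a category. Our classes use current subtree sizes, which need no knowledge of future updates and so allow an adaptive adversary. We know of no precedent for the equilibrium argument of Section 5 in this setting.

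## 7 Conclusions

Logical retraction makes the cost of a CHR program depend on choices that are irrelevant in a static run. For contracting programs of bounded width, random choice gives expected amortized cost $O(\log^2n)$. For minimum and sum under adaptive batch updates, this is optimal among blind schedulers. Using the sizes in the history forest saves a logarithmic factor.

Three questions remain. First, Theorem 2 needs both batches and adaptivity. We do not know whether the uniform scheduler takes $\Omega(n\log^2n)$ steps when $n$ numbers are inserted together and then retracted in increasing order, with a complete run after each retraction. Second, we have not determined the best joint dependence on $w$ and $n$. Third, rules with several survivors produce histories that are not forests, and Lemma 2 does not apply to them.
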